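# On Residual Variance Estimation for Convex Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines how accurately the residual variance can be estimated when the regression function is convex with a known Lipschitz bound. The $M$ observations are independent, the inputs follow an arbitrary fixed or random design in $[0,1]^n$, the outputs are bounded and the noise may be heteroscedastic. We show that the minimax mean absolute error is of order $M^{-1/2}$ for $n\le 7$. For $n\ge 8$ it is of order $M^{-3/n-1/(n+4)}$, up to a factor $\log^4M$. Among estimators that are quadratic in the outputs, such as the usual nearest neighbor and locally linear methods, the best worst-case rate is $M^{-1/2}+M^{-3/n}$. We also find the minimax exponent for iid observations with a known, least favorable input distribution. The estimators are not claimed to be computationally efficient.

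**Keywords** Residual variance estimation · Noise variance · Convex regression · Minimax rate · Nonparametric

## 1 Introduction

The residual variance is the smallest mean squared error that any model can reach in a regression problem. An estimate of it indicates when training can stop and which inputs are worth keeping [13]. It is most useful when it converges faster than the models that it is meant to judge.

For a Lipschitz regression function of $n$ variables, nearest neighbor methods reach the error $M^{-1/2}+M^{-2/n}$ from $M$ observations [7,16]; see also [6,17]. The bias bound of Liitiäinen, Corona and Lendasse [16] is geometric, and it holds for heteroscedastic noise and every design. They conjectured that their estimator has the rate $M^{-3/n}$ or $M^{-4/n}$ in regular problems. They also asked how little regularity such rates require, and proposed a locally linear extension as future work.

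Faster rates have mostly been derived from Hölder smoothness. For homoscedastic noise and two bounded derivatives, Spokoiny [23] obtained $M^{-1/2}+M^{-4/n}$ under conditions on the design. A known or smooth input density allows further gains [20], and homoscedastic problems with random inputs are studied in [1,8,21].

A different form of prior knowledge is convexity, which bounds the curvature from one side and permits ridges and corners anywhere. A convex Lipschitz function can be learned with squared error of order $M^{-4/(n+4)}$ (see [4,14]), and variance estimates based on shape-restricted fits are discussed in [18]. Both the learning bound and the Lipschitz bound guarantee the parametric rate only for $n\le4$. To our knowledge, the optimal rate in higher dimensions has not been determined.

Here we determine it, up to a logarithmic factor, for bounded outputs and a known Lipschitz bound. Put

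$$\alpha_n=\frac3n+\frac1{n+4},\qquad \beta_n=\frac{7n+24}{(n+4)(n+6)}.\tag{1}$$

Each row of the table corresponds to the worst-case error $M^{-1/2}+M^{-e}$. The last three rows are proved in this paper together with matching lower bounds, which lose a factor $\log^4M$ in the last two rows when $n\ge8$.

| Method and setting | Exponent $e$ | Rate $M^{-1/2}$ for |
|---|---|---|
| Nearest neighbor bound [7,16] | $2/n$ | $n\le4$ |
| Test error of an optimal fit | $4/(n+4)$ | $n\le4$ |
| Best quadratic estimator, arbitrary design | $3/n$ | $n\le6$ |
| Best estimator, arbitrary design | $\alpha_n$ | $n\le7$ |
| Best estimator, iid with known input distribution | $\beta_n$ | $n\le7$ |

Thus the first rate considered in [16] can be reached on every design without differentiability, and it is the exact limit of quadratic methods for this class. The minimax exponent $\alpha_n$ lies strictly between $3/n$ and $4/n$. These statements concern the best possible estimators and do not settle the conjecture about the particular estimator of [16].

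Non-quadratic estimators are known to improve on quadratic ones in sparse sequence models, where thresholding is used [5]. Here the gain has a geometric source: a preliminary fit determines the shapes of the neighborhoods in which locally linear differences are taken. The main tool is an approximation bound for families of convex functions whose values are close at the design points.

The problem is formalized in Sect. 2 and the approximation bound is derived in Sect. 3. The estimator is defined in Sect. 4 and analyzed in Sect. 5. The lower bounds are proved in Sect. 6.

## 2 Residual Variance Estimation

Let $\mathcal C$ be the set of convex functions $f:[0,1]^n\to[-1,1]$ that are 1-Lipschitz in the Euclidean norm $|\cdot|$. Each is extended to a convex 1-Lipschitz function on $\mathbb R^n$ by $f(y)=\inf_{x\in[0,1]^n}\{f(x)+|y-x|\}$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

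### 2.1 Problem Statement

The pairs $(X_i,Y_i)_{i=1}^M$ are independent, with $X_i\in[0,1]^n$, $|Y_i|\le1$ and

$$E[Y_i\mid X_i]=m(X_i),\qquad m\in\mathcal C.\tag{2}$$

Nothing else is assumed about their distributions. In particular, the inputs may be deterministic, and the noise distribution may change with both $i$ and $X_i$. With $r_i=Y_i-m(X_i)$, the residual variance is

$$V_M=\inf_g\frac1M\sum_{i=1}^ME[(Y_i-g(X_i))^2]=\frac1M\sum_{i=1}^ME[r_i^2].\tag{3}$$

Other known bounds on the outputs and the Lipschitz constant are handled by scaling. The upper bounds also apply when only $m(x)+b|x|^2$ is convex for a known $b$, since $b|X_i|^2$ can be added to $Y_i$.

We write $R_M$ for the infimum over estimators of the supremum of $E|\hat V-V_M|$ over this model. An estimator is *quadratic* if it is a polynomial of degree at most two in the outputs, with coefficients depending on the inputs. Restricting the infimum to these estimators gives $R_M^{\rm quad}$. Finally, $R_M(P)$ is the minimax risk when the pairs are iid and the inputs have the known distribution $P$.

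We use three classical results.

* *Entropy* [4]. For $0<\delta\le1$, the set $\mathcal C$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-n/2})$ elements.
* *Minimax theorem* [10]. If a payoff on a product of two convex sets is affine in each argument, and one of the sets is a compact subset of a Euclidean space, then infimum and supremum can be interchanged.
* *John's theorem*, through the following consequences. A convex body $D$ satisfies ${\rm vol}(D-D)\le C\,{\rm vol}(D)$. An origin-symmetric convex body $S$ with polar $S^\circ$ satisfies ${\rm vol}(S)\,{\rm vol}(S^\circ)\ge c$, and $R\subset S\subset nR$ for some origin-symmetric parallelepiped $R$.

### 2.2 Quadratic Forms with Unit Diagonal

For $I\subset\{1,\dots,M\}$, write $Y_I=(Y_i)_{i\in I}$, $r_I=(r_i)_{i\in I}$ and $f_I=(f(X_i))_{i\in I}$. Let $\mathcal B_I$ be the compact convex set of symmetric matrices indexed by $I$ such that

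$$B_{ii}=1\ \ (i\in I),\qquad 0\preceq B\preceq(n+2)\,{\rm Id}.\tag{4}$$

The unit diagonal removes the effect of heteroscedasticity, as in [12,16].

**Lemma 1** *Conditionally on the inputs, for fixed $I$ and $B\in\mathcal B_I$,*

$$E\Big|Y_I^TBY_I-\sum_{i\in I}r_i^2\Big|\le2m_I^TBm_I+C\sqrt M.\tag{5}$$

*Proof* The difference equals $m_I^TBm_I+2m_I^TBr_I+\sum_{i\ne j}B_{ij}r_ir_j$. The residuals are conditionally independent and centered, with variances at most one. Hence

$$E[(m_I^TBr_I)^2]\le(n+2)\,m_I^TBm_I,\qquad E\Big[\Big(\sum_{i\ne j}B_{ij}r_ir_j\Big)^2\Big]\le2\,{\rm tr}(B^2)\le2(n+2)M.$$

The claim follows from the Cauchy–Schwarz inequality. □

*Example 1* The following heuristic, which is not used in the proofs, explains the exponents. Take a grid of spacing $h=M^{-1/n}$ and $m(x)=|w^Tx-b|$. Locally linear differences vanish except at a fraction $h$ of the points, where they have size $h$. The bias is therefore of order $h^3$. A preliminary fit can locate this ridge, after which differences across it can be avoided.

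However, a convex function may also have a separate ridge in every cube of side $\ell$, each with a jump of size $\ell$ in the slope. These ridges cannot be located when $M\ell^n\ell^4\le1$. For $\ell=M^{-1/(n+4)}$ they leave the bias $(h/\ell)(h\ell)^2=M^{-\alpha_n}$.

## 3 Partitions Adapted to Convex Functions

### 3.1 A Covering Bound

For a parallelepiped $R$, let $2R$ be its dilation about its center. The next result is a functional form of the coverings by Macbeath regions used in convex geometry [2,3]. We prove it in the form needed here.

**Theorem 1** *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $0<\tau\le1$. Then $[0,1]^n$ can be covered by at most $C\tau^{-n/2}$ parallelepipeds $R_j$ such that $|\Phi-T_j|\le\tau$ on $2R_j$ for some affine functions $T_j$.*

*Proof* Set $\Psi(x)=\Phi(x)+|x|^2$ and

$$S_x=\{v:\Psi(x+v)+\Psi(x-v)-2\Psi(x)\le\tau\}.$$

This is an origin-symmetric convex body contained in the unit ball. On $x+S_x$, both $\Phi$ and $\Psi$ exceed their supporting affine functions at $x$ by at most $\tau$.

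We first compare these bodies at nearby points. If $u,v\in S_x/2$, then the second difference of $\Psi$ at $x+u$ with step $v$ is at most $2\tau$. It is convex in the step and vanishes at zero, so $S_x/4\subset S_{x+u}$. If $y\in x+S_x/8$, it follows that $x\in y+S_y/2$, and the roles of $x$ and $y$ can be exchanged. Thus

$$S_x/4\subset S_y\subset4S_x\qquad\text{for }y\in x+S_x/8.\tag{6}$$

Next, consider the convex set

$$D_y=\{p:\Psi(z)\ge\Psi(y)+p^T(z-y)-\tau\ \text{ for all }z\}.$$

Choose a subgradient $p_0$ of $\Psi$ at $y$, and put $b(v)=\Psi(y+v)-\Psi(y)-p_0^Tv\ge0$. For $v$ on the boundary of $S_y$ we have $b(v)+b(-v)=\tau$, so after a change of sign $b(v)\ge\tau/2$. Convexity gives $b(tv)\ge t\tau/2-\tau$ for all real $t$. By the Hahn–Banach theorem, this affine minorant on a line extends to $\mathbb R^n$. Hence some $p\in D_y$ satisfies $(p-p_0)^Tv=\tau/2$.

As $p_0\in D_y$, comparison of support functions shows that $D_y-D_y\supset(\tau/2)S_y^\circ$. Consequently,

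$$ {\rm vol}(D_y)\ge c\,\tau^n/{\rm vol}(S_y).\tag{7}$$

The set $\Omega=\{(y,p):y\in[-1,2]^n,\ p\in D_y\}$ lies in a ball of radius $C$. Any two of its points satisfy $(p-p')^T(y-y')\ge-2\tau$. If also $y+p=y'+p'$, then $|y-y'|^2\le2\tau$. Integrating in the coordinates $(y,y+p)$ gives ${\rm vol}(\Omega)\le C\tau^{n/2}$, and (7) yields

$$\int_{[-1,2]^n}\frac{dy}{{\rm vol}(S_y)}\le C\tau^{-n/2}.\tag{8}$$

Let $\epsilon=1/(34n)$, and choose points $x_j\in[0,1]^n$ for which the sets $x_j+\epsilon S_{x_j}$ are disjoint. By (6), each set contributes at least $(\epsilon/4)^n$ to (8). There is therefore a maximal such family, with at most $C\tau^{-n/2}$ members.

For every $x\in[0,1]^n$, the set $x+\epsilon S_x$ meets some $x_j+\epsilon S_{x_j}$. Applying (6) at a common point gives $S_x\subset16S_{x_j}$, so $x\in x_j+17\epsilon S_{x_j}$. Choose an origin-symmetric parallelepiped with $R_j'\subset S_{x_j}\subset nR_j'$, and set $R_j=x_j+R_j'/2$. Then $x\in R_j$ and $2R_j\subset x_j+S_{x_j}$, which proves the theorem. □

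### 3.2 Approximation Bound Under a Variance Constraint

By a *prior* we mean, until Sect. 6, a finitely supported probability distribution $\pi$ on $\mathcal C$. We write $E_\pi$ for the average over $f\sim\pi$ and set

$$G_\tau=\{x\in[0,1]^n:{\rm Var}_\pi f(x)\le\tau^2\}.$$

Note that $G_1$ is the whole cube. The following theorem gives one partition that works on average for the whole family. It requires no regularity of $G_\tau$, which is what allows arbitrary designs later.

The proof uses an auxiliary convex function modeled on the shortfall risk measure of [11]. It also uses Minty's parametrization of a monotone map [19], in the manner of Dudley's polytope approximation [9].

**Theorem 2** *Let $\pi$ be a prior, $0<\tau\le1$ and $k\ge1$. Then $G_\tau$ has a Borel partition into at most $Ck$ cells with the following property. On each cell there are affine functions $T_f$, one for each $f$ in the support of $\pi$, such that at every point $x$ of the cell*

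$$E_\pi[(f(x)-T_f(x))^2]\le C\big(\tau^{1/2}k^{-3/n}+k^{-4/n}\big).\tag{9}$$

*Proof* By increasing $\tau$, we may assume that $\tau\ge k^{-2/n}$. Define

$$\Phi(y)=\min\{t:E_\pi[(f(y)-t)_+^2]\le\tau^2\},\qquad y\in\mathbb R^n.\tag{10}$$

The expectation is jointly convex in $(y,t)$, so $\Phi$ is convex. It is 1-Lipschitz because every $f$ is. Writing $\bar f=E_\pi f$, Jensen's inequality gives $\Phi\ge\bar f-\tau$ everywhere. On $G_\tau$ we also have $\Phi\le\bar f$.

Apply Theorem 1 to $\Phi$, and assign each point of $G_\tau$ to the first parallelepiped that contains it. Fix a parallelepiped $R$ containing a point $x_0\in G_\tau$, and let $T$ be its affine function. Use affine coordinates in which $R=[-1,1]^n$, and put

$$g_f=f-T,\qquad A_f=\tau+\sup_{2R}|g_f|.$$

We claim that

$$E_\pi[A_f^2]\le C\tau^2.\tag{11}$$

By convexity, $g_f$ is bounded above on $2R$ by $U_f=\tau+\max_v(f(v)-\Phi(v))_+$, where $v$ runs over the $2^n$ vertices of $2R$. Definition (10) gives $E_\pi[U_f^2]\le C\tau^2$.

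For the lower bound, take $y\in2R$. The point $y'=x_0+(x_0-y)/3$ lies in $2R$, and $x_0=(3y'+y)/4$. Hence $g_f(y)\ge4g_f(x_0)-3U_f$. Moreover,

$$|g_f(x_0)|\le|f(x_0)-\bar f(x_0)|+2\tau,$$

whose second moment is at most $9\tau^2$. This proves (11).

For $y\in R$, let $p_f(y)$ be the subgradient of $g_f$ of smallest norm. The unit ball around $y$ lies in $2R$, so $|p_f(y)|\le2A_f$. The weighted average

$$p(y)=\frac{E_\pi[A_f\,p_f(y)]}{E_\pi[A_f^2]}$$

therefore satisfies $|p(y)|\le2$. It is also monotone: $(p(y)-p(y'))^T(y-y')\ge0$.

Put $\eta=k^{-1/n}\tau^{-1/2}\le1$. Partition $R$ according to the cube of a grid of side $\eta$ that contains $y+p(y)$. This produces at most $C\eta^{-n}$ cells. Two points of the same cell satisfy

$$|y-y'|^2+2(p(y)-p(y'))^T(y-y')\le n\eta^2,\tag{12}$$

and both terms on the left are nonnegative.

Fix $y'$ in a cell, and let $T_f$ be the supporting affine function of $f$ at $y'$ determined by $p_f(y')$. For $y$ in the cell,

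$$0\le f(y)-T_f(y)\le s_f:=(p_f(y)-p_f(y'))^T(y-y')\le4\sqrt n\,\eta A_f.$$

We apply the last bound to only one factor of $s_f^2$. By (11) and (12),

$$E_\pi[s_f^2]\le4\sqrt n\,\eta\,E_\pi[A_fs_f]=4\sqrt n\,\eta\,E_\pi[A_f^2]\,(p(y)-p(y'))^T(y-y')\le C\tau^2\eta^3.$$

Finally, $\tau^2\eta^3=\tau^{1/2}k^{-3/n}$, and the total number of cells is at most $C\tau^{-n/2}\eta^{-n}=Ck$. □

## 4 The Estimator

In this section and the next we assume $n\ge5$. For smaller $n$, zero coordinates are appended to the inputs; all upper bounds in dimension five are of order $M^{-1/2}$. Set

$$\delta=M^{-2/(n+4)},\qquad\lambda=\delta^{-3/2}M^{-3/n},\tag{13}$$

and let $\mathcal N\subset\mathcal C$ be a smallest $\delta$-net in the supremum norm. Then $\log|\mathcal N|\le CM\delta^2$ and $\delta^{1/2}M^{-3/n}=M^{-\alpha_n}$.

Assign each index to $I_1$ or $I_2$ by an independent fair coin. For $I\in\{I_1,I_2\}$, compute a preliminary fit from the other observations:

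$$g^I\in\mathop{\rm argmin}_{f\in\mathcal N}\sum_{i\notin I}(Y_i-f(X_i))^2.\tag{14}$$

With $g=g^I$, choose a matrix that has small bias for the convex functions near $g$:

$$B^I\in\mathop{\rm argmin}_{B\in\mathcal B_I}\ \max_{f\in\mathcal C}\big\{f_I^TBf_I-\lambda|f_I-g_I|^2\big\}.\tag{15}$$

Ties are resolved by a fixed ordering in (14) and by the smallest Frobenius norm in (15). The estimator is

$$\hat V_M=\frac1M\sum_{I\in\{I_1,I_2\}}Y_I^TB^IY_I.\tag{16}$$

We also define the quadratic estimator $\hat V_M^0=M^{-1}Y_I^TB^IY_I$, where $I=\{1,\dots,M\}$ and $B^I$ solves (15) with $\lambda=0$. It uses no preliminary fit.

## 5 Properties of the Estimator

### 5.1 Arbitrary Designs

We first turn the partitions of Theorem 2 into matrices built from locally linear differences.

**Lemma 2** *Fix the inputs and a set $I\subset\{1,\dots,M\}$. If a prior satisfies $\sum_{i\in I}{\rm Var}_\pi f(X_i)\le M\rho^2$ with $\rho\ge0$, then some $B\in\mathcal B_I$ satisfies*

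$$E_\pi[f_I^TBf_I]\le CM\big(\rho^{1/2}M^{-3/n}+M^{-4/n}\big).\tag{17}$$

*Proof* Consider first a group of $N\ge1$ indices whose inputs all lie in $G_\tau$. Start from $B=0$, and call an index *active* while $B_{ii}<1$. Use the partitions of Theorem 2 successively for $k=2^s,2^{s-1},\dots,1$, where $s=\lceil\log_2N\rceil$.

Whenever a cell contains $n+2$ active indices, choose a nonzero vector $b$ supported on them with $\sum_ib_i=0$ and $\sum_ib_iX_i=0$. Add to $B$ the largest multiple of $bb^T$ that keeps the diagonal at most one. This deactivates at least one index. Proceed to the next partition when every cell has at most $n+1$ active indices.

At the start of the stage with parameter $k$, at most $Ck$ indices are active. The total diagonal mass added during that stage is thus at most $Ck$. Since $b$ annihilates affine functions,

$$(b^Tf_I)^2\le(n+2)\sum_ib_i^2\,(f(X_i)-T_f(X_i))^2.$$

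By (9), the stage increases $E_\pi[f_I^TBf_I]$ by at most $C(\tau^{1/2}k^{1-3/n}+k^{1-4/n})$. After the last stage at most $C$ indices are active, and we raise their diagonal entries to one at a cost of at most $C$. As $n\ge5$, summing the geometric series bounds the cost of the group by

$$C\big(\tau^{1/2}N^{1-3/n}+N^{1-4/n}\big).\tag{18}$$

Each added term satisfies $bb^T\preceq(n+2)\,{\rm diag}(b_i^2)$, so the resulting matrix satisfies (4).

For the general case, we may assume $M^{-2/n}\le\rho\le1$. Group $0$ consists of the indices with variance at most $\rho^2$. For $j\ge1$, group $j$ consists of those with variance in $(4^{j-1}\rho^2,4^j\rho^2]$. Group $j$ has at most $4^{1-j}M$ members, whose inputs lie in $G_\tau$ with $\tau=\min(1,2^j\rho)$.

Use a block diagonal matrix with one block for each nonempty group, and sum (18). Both series converge because $\frac12-2(1-\frac3n)<0$ and $1-\frac4n>0$. This gives (17). □

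The preliminary fit obeys the usual bound for least squares over a finite set. The random split makes the bound valid on the entire design.

**Lemma 3** *The fit (14) satisfies*

$$E\sum_{i=1}^M(g^I(X_i)-m(X_i))^2\le CM\delta^2.\tag{19}$$

*If the pairs are iid with input distribution $P$, then the least squares fit $g\in\mathcal N$ to the first $\lfloor M/2\rfloor$ pairs satisfies $E\|g-m\|^2_{L^2(P)}\le C\delta^2$.*

*Proof* Condition on the inputs, but not on the coins, and set

$$Z_i(f)=1_{\{i\notin I\}}\big[(Y_i-f(X_i))^2-r_i^2\big],\qquad\mu(f)=\sum_iEZ_i(f)=\frac12\sum_i(f(X_i)-m(X_i))^2.$$

The variables $Z_i(f)$ are independent, with $|Z_i|\le4$ and $EZ_i^2\le16EZ_i$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $Ee^{-Z_i/32}\le e^{-EZ_i/64}$. By Jensen's inequality,

$$E\max_{f\in\mathcal N}\Big\{\tfrac12\mu(f)-\sum_iZ_i(f)\Big\}\le32\log|\mathcal N|.$$

Let $f_0\in\mathcal N$ be within $\delta$ of $m$. Since $\sum_iZ_i(g^I)\le\sum_iZ_i(f_0)$, we obtain $\frac12E\mu(g^I)\le\frac12M\delta^2+32\log|\mathcal N|$, which proves (19). The second claim follows from the same calculation without coins, with the expectations also taken over the inputs. □

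**Theorem 3** *Under the assumptions of Sect. 2.1, for every design,*

$$E|\hat V_M-V_M|\le C\big(M^{-1/2}+M^{-\alpha_n}\big),\qquad E|\hat V_M^0-V_M|\le C\big(M^{-1/2}+M^{-3/n}\big).\tag{20}$$

*Proof* Fix the inputs, $I$ and $g$. By the minimax theorem, the optimal value in (15) equals

$$\sup_\pi\min_{B\in\mathcal B_I}E_\pi\big[f_I^TBf_I-\lambda|f_I-g_I|^2\big].$$

Given $\pi$, define $\rho$ by $M\rho^2=E_\pi|f_I-g_I|^2$. The hypothesis of Lemma 2 then holds, and the value is at most

$$M\sup_{\rho\ge0}\big\{C\rho^{1/2}M^{-3/n}+CM^{-4/n}-\lambda\rho^2\big\}\le CM^{1-\alpha_n}.\tag{21}$$

The last inequality follows by substituting $\rho=z\delta$ and using $M^{-1/n}\le\delta^{1/2}$. Taking $f=m$ in (15) and applying Lemma 3 gives

$$E[m_I^TB^Im_I]\le CM^{1-\alpha_n}+C\lambda M\delta^2\le CM^{1-\alpha_n}.$$

Given the inputs, the coins and the outputs outside $I$, the matrix $B^I$ is fixed and Lemma 1 applies. We sum over the two halves and use $E|M^{-1}\sum_ir_i^2-V_M|\le2M^{-1/2}$. This proves the first bound.

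When $\lambda=0$, Lemma 2 with $\rho=1$ bounds the value of (15) by $CM^{1-3/n}$. The second bound follows in the same way. □

### 5.2 A Known Input Distribution

When the input distribution is known, partitions with more than $M$ cells can be used through a U-statistic, as in [20].

**Theorem 4** *For every probability distribution $P$ on $[0,1]^n$ and $M\ge4$,*

$$R_M(P)\le C\big(M^{-1/2}+M^{-\beta_n}\big).\tag{22}$$

*Proof* Norms and inner products are those of $L^2(P)$. Put $k=\lceil(M\delta^{1/2})^{2n/(n+6)}\rceil$, so that $k\ge\delta^{-n/2}$.

Suppose that a prior satisfies $\int{\rm Var}_\pi f\,dP\le\rho^2$ with $0<\rho\le1$. Divide the cube into variance groups as in Lemma 2. Group $j$ has probability at most $4^{1-j}$. For $j\le\log_2k$, partition it by Theorem 2 with parameter $2^{-j}k$. The remaining groups have total probability at most $Ck^{-2}$.

Let $\Pi$ be the orthogonal projection onto the functions that are affine on each of the resulting cells and vanish elsewhere. Its rank is at most $Ck$, and summing (9) gives

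$$E_\pi\|f-\Pi f\|^2\le C\big(\rho^{1/2}k^{-3/n}+k^{-4/n}\big).$$

Now fix $g\in\mathcal N$, and apply the minimax theorem to finite mixtures of such projections and priors on a finite subset of $\mathcal C$. Calculating as in (21), we obtain a mixture $K$ with

$$0\le\langle f,({\rm Id}-K)f\rangle\le k^{-3/n}\big(C\delta^{1/2}+\delta^{-3/2}\|f-g\|^2\big)\tag{23}$$

on that subset. The quadratic forms involved are equicontinuous and $\mathcal C$ is compact. A sufficiently fine subset therefore gives (23) on all of $\mathcal C$, with a larger constant. Moreover, $0\preceq K\preceq{\rm Id}$ and ${\rm tr}\,K\le Ck$.

Fit $g$ to the first $\lfloor M/2\rfloor$ pairs, and let $K(x,x')$ be the kernel of the corresponding operator. From the remaining $N$ pairs, compute

$$\frac1N\sum_iY_i^2-\frac1{N(N-1)}\sum_{i\ne j}Y_iY_jK(X_i,X_j).$$

Given $g$, the bias is $\langle m,({\rm Id}-K)m\rangle$. Its expectation is at most $C\delta^{1/2}k^{-3/n}$ by (23) and Lemma 3. The conditional variance of the second term is at most

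$$\frac{4\|Km\|^2}N+\frac{2\,{\rm tr}(K^2)}{N(N-1)}\le C\Big(\frac1M+\frac k{M^2}\Big),$$

and that of the first is at most $1/N$. Both $\delta^{1/2}k^{-3/n}$ and $\sqrt k/M$ are of order $M^{-\beta_n}$. □

## 6 Lower Bounds

The dimension $n\ge1$ is again arbitrary. We construct two random convex functions whose second moments differ only at pairs of points that are very close. At separated inputs, this difference cannot be told apart from a change in the noise variance.

### 6.1 A Narrow Kernel Built from Ridges

Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)^n$ and equal to one on $[1/4,3/4]^n$. Fix also a smooth radial function $\kappa$ with values in $[0,1]$, supported in the open unit ball, with $\kappa(0)=1$.

Let $\mathcal U$ be the set of 1-Lipschitz functions $u:\mathbb R^n\to[-1,1]$ that vanish outside the support of $\chi$ and for which $u(y)+|y|^2/2$ is convex. The power three in the next lemma corresponds to the known Kolmogorov widths of hinge functions [22].

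**Lemma 4** *There is a constant $c_1>0$ such that, for every $0<\eta\le1$, some signed measure $\nu$ on $\mathcal U$ of total variation at most one satisfies*

$$\int u(y)u(y')\,\nu(du)=c_1\eta^3\chi(y)\chi(y')\,\kappa\Big(\frac{y-y'}\eta\Big)\qquad\text{for all }y,y'.\tag{24}$$

*Proof* Fourier inversion in polar coordinates gives

$$\kappa(z)=\int_{|w|=1}\psi(w^Tz)\,dw,\qquad\psi(s)=(2\pi)^{-n}\int_0^\infty\hat\kappa(r)\,r^{n-1}\cos(rs)\,dr.$$

All derivatives of $\psi$ are bounded. Two integrations by parts show that $\psi^{(4)}(s)=O(s^{-2})$. Thus, for $\psi_\eta(s)=\eta^3\psi(s/\eta)$, the derivatives of order at most three and the $L^1$ norm of $\psi_\eta^{(4)}$ are bounded uniformly in $\eta$.

For $y,y'$ in the cube, put $s=w^Ty$ and $s'=w^Ty'$. Taylor's formula at $-\sqrt n$ expresses $\psi_\eta(s-s')$ as a cubic polynomial in $s-s'$ with bounded coefficients, plus

$$\int_{-\sqrt n}^{\sqrt n}\psi_\eta^{(4)}(t)\frac{(s-s'-t)_+^3}6\,dt=\int_{-\sqrt n}^{\sqrt n}\int_{-2\sqrt n}^{2\sqrt n}\psi_\eta^{(4)}(t)\,(s-b)_+\,(b-s'-t)_+\,db\,dt.$$

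Therefore $\eta^3\kappa((y-y')/\eta)$ is an integral of products $v_1(y)v_2(y')$ against a signed measure of total variation at most $C$. Each factor is either a power $(w^Ty)^j$ with $j\le3$, or a convex hinge $(\pm w^Ty+b)_+$ with $|b|\le3\sqrt n$. Since the kernel is symmetric, each product can be replaced by

$$\tfrac12\big[(v_1+v_2)(y)\,(v_1+v_2)(y')-v_1(y)v_1(y')-v_2(y)v_2(y')\big].$$

On the cube, each $v\in\{v_1,v_2,v_1+v_2\}$ has supremum norm and Lipschitz constant at most $C$, and its distributional Hessian is bounded below by $-C\,{\rm Id}$. Since $\chi\ge0$, the product rule gives the same bounds for $\chi v$. Hence $c\chi v\in\mathcal U$. Multiplying by $\chi(y)\chi(y')$ and normalizing proves (24). □

### 6.2 Minimax Bounds

The other moments of the perturbations are removed by the moment matching method of [15].

**Theorem 5** *For all sufficiently large $M$, the following statements hold.*

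*(i) $R_M\ge R_M(P)\ge cM^{-1/2}$ for every $P$.*

*(ii) $R_M^{\rm quad}\ge cM^{-3/n}$.*

*(iii) If $n\ge8$ and $P_0$ is the uniform distribution on $[0,1]^n$, then*

$$R_M\ge c\,\frac{M^{-\alpha_n}}{\log^4M},\qquad R_M(P_0)\ge c\,\frac{M^{-\beta_n}}{\log^4M}.\tag{25}$$

*Proof* We take $Y_i\in\{-1,1\}$ with conditional mean $m(X_i)$. Then $V_M=1-\int m^2d\bar P$, where $\bar P$ is the average distribution of the inputs. Part (i) follows from the usual two-point argument with $m\equiv1/2$ and $m\equiv1/2+cM^{-1/2}$.

*The priors.* Let $J\ge2$ be an integer. By Markov's inequality for polynomials, $|q''(0)|\le4J^4\max_{[0,1]}|q|$ when $q$ has degree at most $J$. The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[0,1]$, of total variation at most one, with

$$\int t^2d\omega=\frac1{2J^4},\qquad\int t^jd\omega=0\quad(0\le j\le J,\ j\ne2).\tag{26}$$

Let $\ell$ be the reciprocal of an integer, let $0<h\le\ell$, and take $\nu$ from Lemma 4 with $\eta=h/\ell$. Let $\Lambda$ be the image of $\omega\otimes\nu$ under $(t,u)\mapsto tu\in\mathcal U$. Its positive and negative parts have the same mass, which is at most $1/2$. Complete them to probability measures $\pi_+$ and $\pi_-$ by placing the missing mass at $u=0$. Then $\pi_+-\pi_-=\Lambda$.

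Divide the cube into cells $Q$ of side $\ell$ with lower corners $x_Q$, and set

$$m(x)=F(x)+a\sum_Qu_Q\Big(\frac{x-x_Q}\ell\Big),\qquad F(x)=\frac{|x|^2}{8n},\quad a=\frac{\ell^2}{4n}.\tag{27}$$

The perturbations have disjoint supports, and the curvature of $F$ compensates for their negative curvature. Thus $m\in\mathcal C$ and $|m|\le1/2$. Under the two hypotheses, the $u_Q$ are drawn independently from $\pi_+$ or from $\pi_-$. We denote the corresponding expectations by $E_\pm$.

Write $\chi_\ell(x)=\sum_Q\chi((x-x_Q)/\ell)$ and $\gamma=c_1a^2\eta^3/(2J^4)=c\,\ell h^3J^{-4}$. By (24) and (26),

$$E_-V_M-E_+V_M=\gamma\int\chi_\ell^2\,d\bar P.\tag{28}$$

*The designs.* In the uniform design, $\bar P=P_0$. In the grid design, put $h=1/\lceil M^{1/n}\rceil$, and use the $M$ points of $h\mathbb Z^n\cap[0,1)^n$ at which $\chi_\ell$ is largest. In both cases, provided $\ell M^{1/n}$ is large,

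$$\int\chi_\ell^2\,d\bar P\ge c,\qquad\max_Q\bar P(Q)\le C\ell^n.\tag{29}$$

*Proof of (ii).* Use the grid design with $\ell=1$ and $J=2$. Since $Y_i^2=1$, the mean of a quadratic estimator is a linear combination of $1$, the values $m(X_i)$ and the products $m(X_i)m(X_j)$ with $i\ne j$. Distinct inputs are at distance at least $h$, so (24) and (26) show that all these quantities have the same mean under both priors. By (28) and (29), the bias is at least $ch^3$ in absolute value for some $m\in\mathcal C$.

*Proof of (iii).* Take $J=\lceil\log M\rceil$ and $\ell=1/\lceil C_2M^{1/(n+4)}\rceil$. By (29), the constant $C_2$ can be chosen so that $2a^2M\bar P(Q)\le1$ for every cell.

Condition on the inputs and consider one cell $Q$. Write $F_i=F(X_i)$ and $\Delta_i=a\,u((X_i-x_Q)/\ell)$. Relative to $m=F$, the likelihood ratio of the outputs in this cell is

$$\prod_{i:X_i\in Q}(1+\Delta_i\zeta_i),\qquad\zeta_i=\frac{Y_i}{1+Y_iF_i}.$$

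Under $m=F$, the $\zeta_i$ are independent and centered, with variances $(1-F_i^2)^{-1}\le2$. Let $L_\pm$ be the averages of this ratio over $\pi_\pm$. The mass at $u=0$ ensures that $L_-\ge1/2$. By orthogonality, the $\chi^2$ divergence between the two mixtures in the cell is at most

$$2E_F[(L_+-L_-)^2]\le2\sum_S2^{|S|}\Big(\int\prod_{i\in S}\Delta_i\,d\Lambda\Big)^2,$$

where $S$ ranges over the subsets of $\{i:X_i\in Q\}$.

The integral vanishes when $|S|\le J$ and $|S|\ne2$. For $S=\{i,j\}$, it is bounded by $\gamma1_{\{|X_i-X_j|<h\}}$. For $|S|>J$, it is bounded by $a^{|S|}$. The expected number of subsets of size $j$ is at most $(M\bar P(Q))^j/j!$.

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, and it is additive over the cells given the inputs. Averaging over the inputs, we find for the two mixture distributions of the whole sample

$${\rm KL}\le8\gamma^2\,E\,\#\{i<j:|X_i-X_j|<h\}+2\ell^{-n}\sum_{j>J}\frac1{j!}.\tag{30}$$

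The second term tends to zero. For the grid design the first term vanishes, and $\gamma$ is of order $M^{-\alpha_n}\log^{-4}M$.

For the uniform design, choose $h=(M\ell)^{-2/(n+6)}$, which is at most $\ell$ for large $M$. The first term in (30) is then at most $C\gamma^2M^2h^n\le CJ^{-8}$, and $\gamma$ is of order $M^{-\beta_n}\log^{-4}M$. In both designs, the total variation distance ${\rm TV}$ between the mixtures therefore tends to zero.

It remains to control the variation of $V_M$ under the priors. The cells contribute independently, and the contribution of $Q$ is within $a\bar P(Q)$ of a constant. Hence

$${\rm Var}_\pm(V_M)\le a^2\max_Q\bar P(Q)\le C/M.$$

Every estimator consequently satisfies

$$E_+|\hat V-V_M|+E_-|\hat V-V_M|\ge|E_+V_M-E_-V_M|\,(1-{\rm TV})-CM^{-1/2}.$$

Each of the inequalities $\alpha_n<1/2$ and $\beta_n<1/2$ is equivalent to $n^2-4n-24>0$, that is, to $n\ge8$. Thus $M^{-1/2}=o(\gamma)$, and (25) follows from (28) and (29). □

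**Corollary 1** *In the model of Sect. 2.1, $R_M^{\rm quad}$ is of order $M^{-1/2}+M^{-3/n}$ for every $n$. For $n\le7$, both $R_M$ and $\sup_PR_M(P)$ are of order $M^{-1/2}$. For $n\ge8$ and all sufficiently large $M$,*

$$c\,\frac{M^{-\alpha_n}}{\log^4M}\le R_M\le CM^{-\alpha_n},\qquad c\,\frac{M^{-\beta_n}}{\log^4M}\le\sup_PR_M(P)\le CM^{-\beta_n}.\tag{31}$$

*Proof* Combine Theorems 3, 4 and 5. □

*Example 2* For $n=7$, the estimator (16) has the parametric rate on every design, whereas no quadratic estimator improves on $M^{-3/7}$ in the worst case. For $n=8$, we have $\alpha_8=11/24$ and $\beta_8=10/21$. The parametric rate is then impossible even for inputs known to be uniform, although it is attainable in this dimension under the smoothness conditions of [23].

## 7 Conclusion

For convex Lipschitz regression functions and bounded outputs, the minimax exponent of residual variance estimation has been determined in every dimension, both for arbitrary designs and for a known input distribution. For $n\ge5$, the residual variance converges at a polynomially faster rate than the bound obtained from the test error of an optimal fit. On arbitrary designs with $n\ge7$, the optimal rate cannot be reached with a quadratic form chosen from the inputs alone.

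Several questions remain open. For $n\ge8$, the bounds (31) differ by a factor $\log^4M$. For iid inputs with an unknown distribution, our results show that the parametric rate is attainable exactly when $n\le7$, but in higher dimensions they only place the exponent between $\alpha_n$ and $\beta_n$. Finally, (14) and (15) involve large optimization problems and a known Lipschitz bound. A practical method with the same guarantees would be valuable in applications.
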